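# Efficient Ripple Mechanisms for Polytopes Given by Their Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $\varepsilon$, we sample the ripple mechanism to arbitrarily small total variation error, with exact $\varepsilon$-differential privacy, in time polynomial in the facet description of its sensitivity polytope. This holds when the sensitivity set consists of the lattice points of a full-dimensional polytope with the integer decomposition property. For other full-dimensional integer sensitivity sets, it holds for a convex enlargement of the mechanism. The proof rests on a dimension-free inequality: if $V$ is a maximum of $m$ affine functions with slopes in $[-\varepsilon,\varepsilon]^d$, then the lattice sum and the integral of $e^{-V}$ agree within a factor $m^{O(\varepsilon^2)}$. We also sample and approximately count the lattice points of any polytope with $m=2^{o(d)}$ given facets that contains a coordinate cross-polytope of radius $\Omega(d)$. The theorem of Kannan and Vempala requires a Euclidean ball of radius $\Omega(d\sqrt{\log m})$.

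## 1. Introduction

A common way to obtain differential privacy (Dwork et al., 2006) (DP) is to add noise shaped to the changes that one record can cause. For continuous noise, the $K$-norm mechanism (Hardt and Talwar, 2010) does this for any convex body of possible changes. Its density is log-concave, so a single polynomial-time algorithm samples all of its instances.

Discrete noise has had no comparable algorithm. Joseph et al. (2026) introduced the *ripple mechanism*, which extends the geometric mechanism (Ghosh et al., 2009) to general sensitivity sets. It gives a noise vector mass proportional to $e^{-\varepsilon n}$, where $n$ is the number of record changes needed to produce that vector. They constructed samplers for three statistics: Sum, Count, and Vote. Each depends on an exact enumeration specific to its statistic.

The natural general approach is to round a continuous sample and correct the result by rejection. Independent rounding, however, can move a point by $\sqrt d$ in the sensitivity norm even when the polytope has only $2d$ facets. This changes the density by $e^{\varepsilon\sqrt d}$, so the approach is only guaranteed to be efficient when $\varepsilon$ is about $1/\sqrt d$.

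We show that the true cost of discretization is polynomial in the number of facets, with no further dependence on the dimension.

### 1.1. Contributions

For a symmetric polytope $P$ containing the sensitivity set, the *convex ripple mechanism* $\mathcal R_P$ adds noise on $\mathbb Z^d$ with mass proportional to $e^{-\varepsilon\lceil\|x\|_P\rceil}$. It is the ripple mechanism whenever the sensitivity set is $P\cap\mathbb Z^d$ and $P$ has the integer decomposition property (IDP). This includes every polytope that Joseph et al. (2026) call well-behaved. Below, $\ell$ is the bit length of the rational input, including $\varepsilon$.

**Theorem 1 (Section 4)** *Let $P=-P\subset\mathbb R^d$ be a full-dimensional polytope with integer vertices, given by $m$ linear inequalities. In expected time $m^{O(\varepsilon^2)}\,\mathrm{poly}(\ell,\log(1/\delta))$, we can sample noise on $\mathbb Z^d$ that is within total variation distance $\delta$ of $\mathcal R_P$ and is exactly $\varepsilon$-DP for every sensitivity set in $P\cap\mathbb Z^d$.*

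The main technical result is the following inequality.

**Theorem 2 (Section 3)** *Let $V(x)=\max_{k\le m}(\langle a_k,x\rangle+b_k)$, where every $\|a_k\|_\infty\le\varepsilon$ and $e^{-V}$ is integrable. Then*
$$m^{-65\varepsilon^2}\int_{\mathbb R^d}e^{-V}\ \le\ \sum_{x\in\mathbb Z^d}e^{-V(x)}\ \le\ m^{4\varepsilon^2}\int_{\mathbb R^d}e^{-V}.$$

For $\varepsilon\le1$, both exponents have the right order.

Contribution bounds such as $\|x\|_1\le k$ have short descriptions but exponentially many facets. We handle any system of such bounds at a polylogarithmically small $\varepsilon$. Here $|x|$ is the coordinatewise absolute value, and $c,C$ denote positive absolute constants.

**Theorem 3 (Section 5)** *Let $P=\{x:A|x|\le\mathbf 1\}$, where $A\in[0,1]^{m\times d}$ has no zero column. If $\varepsilon\le c/\log^4(2d)$, the noise in Theorem 1 can be sampled in expected time $\mathrm{poly}(\ell,\log(1/\delta))$.*

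Theorem 2 also applies to counting lattice points.

**Theorem 4 (Section 6)** *Suppose we are given a polytope $K\subset\mathbb R^d$ by $m$ inequalities, a point $x_0$, linearly independent $v_1,\dots,v_d\in\mathbb Z^d$, and $r\ge C\sqrt{d\log m}$ such that $x_0\pm rv_i\in K$ for all $i$. Then $|K\cap\mathbb Z^d|$ is within a factor $Cm^{Cd^2/r^2}$ of $\mathrm{vol}(K)$. We can sample uniformly from $K\cap\mathbb Z^d$, up to total variation distance $\delta$, in time $m^{O(d^2/r^2)}\mathrm{poly}(\ell,\log(1/\delta))$. With a further factor $\mathrm{poly}(1/\gamma)$, we can estimate $|K\cap\mathbb Z^d|$ within $1\pm\gamma$ with probability $1-\delta$.*

This is polynomial time when $r=\Omega(d)$ and $\log m=o(d)$. At $r=d^{1-\beta}$, for any fixed $\beta\in(0,1)$, approximate counting is NP-hard (Lemma 23).

Our last result shows that the mechanisms of Theorem 1 are nearly optimal. It does not assume reflexivity or the normalized matching property, which Joseph et al. (2026) use to prove exact optimality.

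**Theorem 5 (Section 7)** *Let $P$ be as in Theorem 1 and have the IDP, and let the sensitivity set be $P\cap\mathbb Z^d$. Suppose $\tau=(\varepsilon^2\log(m)/d)^{1/4}\le c$. Then the ripple mechanism has expected $\|\cdot\|_P$ error at most $(1+C\tau)d/\varepsilon$, and every $\varepsilon$-DP additive noise on $\mathbb Z^d$ has error at least $(1-C\tau)d/\varepsilon$.*

Our running times are large polynomials, and our samplers do not replace the exact ones for Sum, Count, and Vote, whose polytopes generally have exponentially many facets. We leave open whether every IDP polytope given by an oracle admits an efficient sampler at constant $\varepsilon$.

### 1.2. Related Work

The closest result is due to Kannan and Vempala (1997), following work of Dyer et al. (1997) on contingency tables. They sample and count the lattice points of a polytope that contains a Euclidean ball of radius $\Omega(d\sqrt{\log m})$. For constraints with $\pm1$ coefficients, this asks for a point with slack $\Omega(d^{3/2}\sqrt{\log m})$ in every constraint. Theorem 4 asks for slack $\Omega(d)$. We know of no earlier general algorithm in the range between these bounds.

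Several of our tools are borrowed. Smoothing a maximum and replacing one coordinate at a time are standard in invariance principles for polytopes (Harsha et al., 2012; Chernozhukov et al., 2013). Those results give additive errors under product measures, while we need multiplicative ones. Controlling a Gibbs measure through the size of its set of gradients is the theme of Chatterjee and Dembo (2016) and Eldan (2018). Our upper bound uses the coupling of Knothe (1957) in a tangent-plane argument like that of Cordero-Erausquin (2002). The distribution in our lower bound is a log-concave analogue of the lattice sampler of Klein (2000). The walk that turns rough counts into accurate samples is due to Sinclair and Jerrum (1989). Restoring pure DP by mixing is also a known idea; see Lin et al. (2025).

## 2. Preliminaries

Logarithms are natural, and $x_{<i}=(x_1,\dots,x_{i-1})$.

**Definition 6** *The* sensitivity set $S=-S\subset\mathbb Z^d$ *of a statistic is the set of its differences between neighboring databases. Additive noise with mass function $p$ is* $\varepsilon$-DP *for $S$ if $p(x+s)\le e^\varepsilon p(x)$ for all $x\in\mathbb Z^d$ and $s\in S$.*

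**Definition 7 (Joseph et al. (2026))** *The* ripple mechanism *adds noise with mass proportional to $e^{-\varepsilon n(x)}$, where $n(x)$ is the least number of elements of $S$ that sum to $x$.*

**Definition 8** *A full-dimensional symmetric polytope $P=\{x:\langle\alpha_k,x\rangle\le1\text{ for }k\le m\}$ has norm $\|x\|_P=\max_k\langle\alpha_k,x\rangle$. It has the* IDP *if, for every $n\ge1$, every point of $nP\cap\mathbb Z^d$ is a sum of $n$ points of $P\cap\mathbb Z^d$.*

If $S\subset P$, adding an element of $S$ changes $\lceil\|x\|_P\rceil$ by at most 1, so $\mathcal R_P$ is $\varepsilon$-DP. If $S=P\cap\mathbb Z^d$ and $P$ has the IDP, then $n(x)=\lceil\|x\|_P\rceil$, so $\mathcal R_P$ is the ripple mechanism.

**Lemma 9 (Dyer et al. (1991))** *Given a weak membership oracle for a convex body in $\mathbb R^d$, a ball of radius $r$ inside it, and a ball of radius $R$ around it, we can estimate its volume within a factor 2, with probability $1-\delta$, in time $\mathrm{poly}(d,\log(R/r),\log(1/\delta))$.*

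Lemma 9 also estimates integrals. Let $H$ be convex on a convex domain of dimension at most $d$, with minimum $v$, and let $w(t)=\mathrm{vol}\{H\le v+t\}$. Then $w(t)$ is nondecreasing and $w(t)/t^d$ is nonincreasing. Hence
$$\int e^{-H}=\int_0^\infty e^{-v-t}w(t)\,dt=\Theta\Big(\sum_{t=1}^{2d}e^{-v-t}w(t)\Big).\tag{1}$$

## 3. Comparing Sums and Integrals

This section proves Theorem 2. Proofs of its lemmas appear in Section 8. We write $\kappa=\varepsilon^2\log m$.

### 3.1. Conditional Densities Are Nearly Flat

We first smooth $V$.

**Definition 10** *Let*
$$W(x)=2\varepsilon^2\log\sum_{k}\exp\Big(\frac{\langle a_k,x\rangle+b_k}{2\varepsilon^2}\Big),$$
*and let $U$ have density $f\propto e^{-W}$. Write $f_i=e^{-\psi_i}$ for the conditional density of $U_i$ given $U_{<i}=x_{<i}$, suppressing $x_{<i}$. Define $\Phi=\mathbb E\sum_i\psi_i'(U_i)^2$. A probability density $e^{-\psi}$ on $\mathbb R$ is* regular *if $\psi\in C^2$, $|\psi'|\le\varepsilon$, and $0\le\psi''\le1/2$.*

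**Lemma 11** *$W$ is convex, $V\le W\le V+2\kappa$, and $\nabla W$ lies in the convex hull of the $a_k$. Every $f_i$ is regular, and $\psi_i'(U_i)=\mathbb E[\partial_iW(U)\mid U_{\le i}]$.*

The Fisher information $\mathbb E\|\nabla W(U)\|_2^2$ can be of order $\varepsilon^2d$. The quantity $\Phi$ is much smaller, because the $\psi_i'(U_i)$ are martingale differences and cannot correlate strongly with any of $m$ fixed vectors.

**Lemma 12** *Let $\xi_1,\dots,\xi_d$ be martingale differences with $|\xi_i|\le2\varepsilon$. For $0<\theta\le1/2$,*
$$\mathbb E\max_k\langle a_k,\xi\rangle\le\kappa/\theta+\theta\,\mathbb E\|\xi\|_2^2.$$

**Corollary 13** $\Phi\le4\kappa$.

### 3.2. The Upper Bound

We prove the upper bound for deformed lattices as well, since the lower bound will need them.

**Definition 14** *An* $h$-grid *is a doubly infinite increasing sequence of reals with consecutive gaps in $[1,h]$. The* cell *of a grid point $y$ is the interval of reals closest to $y$, and $\omega(y)$ is its length. A* triangular $h$-grid *$\Gamma\subset\mathbb R^d$ consists of the points $y$ for which each $y_i$ lies in an $h$-grid that may depend on $y_{<i}$. For $y\in\Gamma$, let $\omega(y)=\prod_i\omega_i(y_i)$ be the product of the cell lengths.*

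The one-dimensional step compares a grid distribution with the tangent lines of $\psi$.

**Lemma 15** *Let $U$ have a regular density $g=e^{-\psi}$. Let $Y$ be a nondecreasing function of $U$ whose law $p$ has as its support finitely many consecutive points of an $h$-grid. Then*
$$\mathbb E\Big[\log\frac{\omega(Y)g(U)}{p(Y)}-\psi'(U)(Y-U)\Big]\le\frac{h^2}{2}\,\mathbb E\,\psi'(U)^2.$$

Knothe's coupling adds these inequalities over the coordinates. The errors are then averaged under the continuous law $f$, where Corollary 13 controls them.

**Lemma 16** *Every triangular $h$-grid $\Gamma$ satisfies $\sum_{y\in\Gamma}\omega(y)f(y)\le e^{2h^2\kappa}$.*

### 3.3. The Lower Bound

**Definition 17** *Let $X\in\mathbb Z^d$ be drawn one coordinate at a time, with*
$$\mathbb P[X_i=j\mid X_{<i}]=f_i(j)/w_i,\qquad w_i=\sum_{j\in\mathbb Z}f_i(j),$$
*where $f_i$ is conditioned on the prefix $X_{<i}$. Define*
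$$D_i=\tfrac12\,\mathbb E[\psi_i'(X_i+1)-\psi_i'(X_i-1)\mid X_{<i}],\qquad \mathcal D=\mathbb E\sum_iD_i.$$

Since $\mathbb P[X=x]=f(x)/\prod_iw_i$, we have $\sum_xf(x)=\mathbb E\prod_iw_i$. The curvature $D_i$ controls how small $w_i$ can be.

**Lemma 18** *$\log w_i\ge-D_i/2$ and $\mathbb E[\psi_i'(X_i)^2\mid X_{<i}]\le5D_i$.*

Corollary 13 does not bound $\mathcal D$, because it concerns continuous prefixes and $X$ visits only integer ones. We instead stretch the lattice wherever $\psi_i$ is curved. The stretched cells are larger, while Lemma 12 shows that the density at the moved points is not much smaller. A large $\mathcal D$ would therefore contradict Lemma 16.

**Lemma 19** $\mathcal D\le125\kappa$.

Jensen's inequality and Lemmas 18 and 19 give $\sum_xf(x)\ge e^{-\mathcal D/2}\ge e^{-63\kappa}$. Lemma 16 with $h=1$ gives $\sum_xf(x)\le e^{2\kappa}$. Replacing $W$ by $V$ costs at most $e^{2\kappa}$ in either direction, which proves Theorem 2.

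For tightness, take $V(x)=\varepsilon\|x-t\mathbf 1\|_1$, so $m=2^d$. The ratio of sum to integral is $\big(\frac{\varepsilon/2}{\tanh(\varepsilon/2)}\big)^d$ at $t=0$ and $\big(\frac{\varepsilon/2}{\sinh(\varepsilon/2)}\big)^d$ at $t=1/2$. For $\varepsilon\le1$, these are $m^{\Theta(\varepsilon^2)}$ and $m^{-\Theta(\varepsilon^2)}$.

## 4. Sampling Ripple Mechanisms

Proofs for this section appear in Section 9. Fixing some coordinates of $V$ leaves a function of the same form. Theorem 2 therefore estimates the mass of every prefix within a polynomial factor, and such estimates suffice for sampling. We use the following weighted version of the reduction of Sinclair and Jerrum (1989).

**Lemma 20** *Consider a rooted tree of depth at most $N$ in which every node has at most two children. Suppose each node $v$ has a weight $Z_v>0$ that is at least the total weight of its children, and that the leaves carry at least half the weight of the root. Suppose we can query estimates $\hat Z_v\in[Z_v/M,MZ_v]$ that are exact at the leaves. Then $\mathrm{poly}(M,N,\log(1/\delta))$ steps suffice to sample a leaf in proportion to its weight, up to total variation distance $\delta$. With a further factor $\mathrm{poly}(1/\gamma)$, we can estimate the total leaf weight within $1\pm\gamma$ with probability $1-\delta$.*

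**Lemma 21** *Let $V(x)=\max_{k\le m}(\langle a_k,x\rangle+b_k)$ be rational, with $e^{-V}$ integrable. Suppose we are given linearly independent $v_1,\dots,v_d\in\mathbb Z^d$ with $|\langle a_k,v_i\rangle|\le\varepsilon$ for all $k,i$. Then:*

1. *The conclusion of Theorem 2 holds for $V$.*
2. *Let $\tilde V:\mathbb Z^d\to\mathbb Q$ be computable in polynomial time, with $|\tilde V-V|\le\varepsilon$. We can sample in proportion to $e^{-\tilde V}$, up to total variation distance $\delta$, in time $m^{O(\varepsilon^2)}\mathrm{poly}(\ell,\log(1/\delta))$. With a further factor $\mathrm{poly}(1/\gamma)$, we can estimate $\sum_xe^{-\tilde V(x)}$ within $1\pm\gamma$ with probability $1-\delta$.*

An approximate sampler need not satisfy pure DP, but it can be repaired.

**Lemma 22** *Let $P$ be as in Theorem 1 or Theorem 3. Suppose $\mathcal R_P$ can be sampled up to total variation distance $\delta$ in time $T\cdot\mathrm{poly}(\ell,\log(1/\delta))$, for every $\delta>0$ and every privacy parameter in $[\varepsilon/2,\varepsilon]$. Then, in expected time of the same form, we can sample noise within $\delta$ of $\mathcal R_P$ that is exactly $\varepsilon$-DP for $P\cap\mathbb Z^d$.*

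To prove Theorem 1, find linearly independent vertices $v_1,\dots,v_d$ of $P$ by linear programming. Since $\pm v_i\in P$, we have $|\langle\alpha_k,v_i\rangle|\le1$. Apply Lemma 21 with $V=\varepsilon\|\cdot\|_P$ and $\tilde V=\varepsilon\lceil\|\cdot\|_P\rceil$, and then apply Lemma 22.

## 5. Contribution Bounds

For $P=\{x:A|x|\le\mathbf 1\}$, the $\ell_1$ example above shows that sum and integral can differ by $e^{\Theta(\varepsilon^2d)}$. The difference arises at the coordinate hyperplanes, and we remove it by modifying Lebesgue measure near zero. Proofs for this section appear in Section 10.

**Lemma 23A** *There is an efficiently computable, continuous $\rho:[0,\infty)\to[31/32,33/32]$ with the following properties.*

1. *$t\mapsto(\int_0^t\rho)^{1/2}$ is concave.*
2. *Let $\varepsilon\le c/\log^4(2d)$ and $g(t)=1/\sum_ke^{\lambda_kt+b_k}$, where the $\lambda_k\in[0,\varepsilon]$ are not all zero. Then*
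$$\Big|\tfrac12g(0)+\sum_{j\ge1}g(j)-\int_0^\infty g\rho\Big|\le\frac1{2d}\int_0^\infty g\rho.$$

The second property lets us replace sums by integrals one coordinate at a time. The first makes the resulting integrand log-concave after a change of variables. Lemmas 20 and 22 then give Theorem 3.

## 6. Lattice Points in Polytopes

To prove Theorem 4, we replace the indicator of $K$ by a function that equals 1 on a slightly smaller copy of $K$ and decays exponentially outside it. The two sides of Theorem 2 together show that at least half of its lattice mass lies in $K$. Proofs for this section appear in Section 11.

As one consequence, let $P$ be as in Theorem 1 with $\log m=o(d)$. Then the Ehrhart polynomial $|nP\cap\mathbb Z^d|$ has a fully polynomial randomized approximation scheme for $n=\Omega(d)$.

The exponent of $d$ in the required radius cannot be lowered.

**Lemma 23** *Fix $\beta\in(0,1)$. It is NP-hard to approximate $|K\cap\mathbb Z^d|$ within a factor 2 for polytopes $K$ that are given by $\mathrm{poly}(d)$ inequalities and contain $\pm d^{1-\beta}e_i$ for every $i$.*

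## 7. Optimality of Ripple Mechanisms

Theorem 5 needs only a coarse comparison with continuous noise. Its proof appears in Section 12. Since the $K$-norm mechanism has error exactly $d/\varepsilon$, the theorem also limits the benefit of discreteness. Under its assumptions, at fixed $\varepsilon$, discrete additive noise can beat the $K$-norm mechanism by a constant factor only if $P$ has $2^{\Omega(d)}$ facets.

## 8. Proofs From Section 3

If $U$ has a regular density $e^{-\psi}$ and $\phi$ is Lipschitz, integration by parts gives
$$\mathbb E[\psi'(U)\phi(U)]=\mathbb E\,\phi'(U).\tag{2}$$

**Proof of Lemma 11.** The bounds on $W$ follow by comparing a sum with its largest term. Choose $k$ with probability proportional to the $k$th term of that sum. Then $\nabla W$ is the mean of $a_k$, and $\nabla^2W$ is its covariance divided by $2\varepsilon^2$. Thus $W$ is convex, $|\partial_iW|\le\varepsilon$, and $\partial_{ii}W\le1/2$.

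An integrable log-concave function decays exponentially, so we may differentiate under the integral over $x_{>i}$. This gives
$$\psi_i'=\mathbb E[\partial_iW\mid U_{\le i}],\qquad \psi_i''=\mathbb E[\partial_{ii}W\mid U_{\le i}]-\mathrm{Var}(\partial_iW\mid U_{\le i})\le\tfrac12.$$
Finally, $\psi_i''\ge0$ because marginals of log-concave functions are log-concave (Prékopa, 1973). ∎

**Proof of Lemma 12.** Let $\lambda=\theta/\varepsilon^2$, and let $\sigma_i^2$ be the conditional variance of $\xi_i$. We have $|\lambda a_{ki}\xi_i|\le1$, and $e^t\le1+t+t^2$ for $|t|\le1$. Iterating conditional expectations gives
$$\mathbb E\exp\Big(\lambda\langle a_k,\xi\rangle-\lambda^2\varepsilon^2\sum_i\sigma_i^2\Big)\le1$$
for every $k$. Summing over $k$ and applying Jensen's inequality gives $\lambda\,\mathbb E\max_k\langle a_k,\xi\rangle-\lambda^2\varepsilon^2\,\mathbb E\|\xi\|_2^2\le\log m$. Divide by $\lambda$. ∎

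**Proof of Corollary 13.** By (2), the $\xi_i=\psi_i'(U_i)$ are martingale differences. Lemma 11 and Lemma 12 with $\theta=1/2$ give
$$\Phi=\mathbb E\langle\nabla W(U),\xi\rangle\le\mathbb E\max_k\langle a_k,\xi\rangle\le2\kappa+\Phi/2.\qquad∎$$

**Proof of Lemma 15.** Write $F=\mathbb E\,\psi'(U)^2$. Let $T$ be the increasing map that carries $g$ to the density equal to $p(y)/\omega(y)$ on the cell of each $y$. The cells in the support of $p$ form an interval, so $T$ is Lipschitz. Almost surely, $T(U)$ lies in the cell of $Y$ and $T'(U)=\omega(Y)g(U)/p(Y)$.

Put $\zeta=T(U)-Y$, so $|\zeta|\le h/2$. By (2), $\mathbb E[\psi'(U)(T(U)-U)]=\mathbb E\,T'(U)-1$. The left side of the lemma therefore equals
$$\mathbb E[\log T'-T'+1+\psi'\zeta],$$
where all functions are evaluated at $U$. Let $\chi$ be $\psi'$ clipped to $[-1/h,1/h]$. Split the last expression as
$$\mathbb E[(\psi'-\chi)\zeta]+\mathbb E[\log T'-T'+1+\chi\zeta(1-T')]+\mathbb E[\chi\zeta T'].$$

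The first term is at most $h^2F/8$, since $(|s|-1/h)_+\le hs^2/4$.

For the second term, let $|t|\le1/2$. Maximizing over $a>0$ gives
$$\log a-a+1+t(1-a)\le t-\log(1+t)\le t^2.$$
Taking $t=\chi\zeta$ bounds the second term by $h^2F/4$.

For the third term, let $b(u)$ be half the squared distance from $T(u)$ to the grid. Then $b$ is Lipschitz, $0\le b\le h^2/8$, and $b'=\zeta T'$ almost everywhere. Since $\chi'\ge0$, (2) gives
$$\mathbb E[\chi b']\le\mathbb E(\chi b)'=\mathbb E[\psi'\chi b]\le h^2F/8.$$
The three bounds sum to $h^2F/2$. ∎

**Proof of Lemma 16.** Fix $R\ge h$, and let $\Sigma$ be the sum of $\omega f$ over $\Gamma\cap[-R,R]^d$. Let $p=\omega f/\Sigma$ on this finite set, with conditional laws $p_i(\cdot\mid y_{<i})$. The support of each $p_i$ consists of consecutive points of an $h$-grid.

Couple $U\sim f$ with $Y\sim p$ as follows. Given $U_{<i}$, which determines $Y_{<i}$, let $Y_i$ be the nondecreasing function of $U_i$ that has law $p_i(\cdot\mid Y_{<i})$. Convexity of $W$ gives
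$$\log\Sigma=\mathbb E\log\frac{\omega(Y)f(Y)}{p(Y)}\le\mathbb E\Big[\log\frac{\omega(Y)f(U)}{p(Y)}-\langle\nabla W(U),Y-U\rangle\Big].$$
Since $Y_i-U_i$ is a function of $U_{\le i}$, Lemma 11 lets us replace $\partial_iW(U)$ by $\psi_i'(U_i)$. The right side then equals
$$\sum_i\mathbb E\Big[\log\frac{\omega_i(Y_i)f_i(U_i)}{p_i(Y_i\mid Y_{<i})}-\psi_i'(U_i)(Y_i-U_i)\Big].$$
Applying Lemma 15 conditionally on each $U_{<i}$ gives $\log\Sigma\le h^2\Phi/2\le2h^2\kappa$. Let $R\to\infty$. ∎

**Proof of Lemma 18.** Condition on $X_{<i}$ and drop the index $i$. Write $g=e^{-\psi}$, $\nu(j)=g(j)/w$, and $\Delta_j=\psi'(j+1)-\psi'(j)\in[0,1/2]$. Reindexing the sum that defines $D$ gives
$$D=\sum_j\Delta_j\frac{\nu(j)+\nu(j+1)}2=\sum_j\psi'(j)\frac{\nu(j-1)-\nu(j+1)}2.\tag{3}$$

On $[j,j+1]$, the convex function $\psi$ lies at most $\Delta_j/4$ below its chord. The exponential of an affine function is convex, so
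$$\int_j^{j+1}g\le e^{\Delta_j/4}\,\frac{g(j)+g(j+1)}2\le\Big(1+\frac{\Delta_j}2\Big)\frac{g(j)+g(j+1)}2.$$
Summing over $j$ gives $1\le w(1+D/2)$, which proves the first claim.

For the second claim, let $s=\psi'(j)$ and suppose $s\ge0$. Then $\nu(j+1)\le\nu(j)$, and
$$\nu(j-1)\ge e^{\psi'(j-1)}\nu(j)\ge(1+s-\Delta_{j-1})\nu(j).$$
The $j$th term of the last sum in (3) is thus at least
$$\tfrac12\nu(j)s(s-\Delta_{j-1})\ge\tfrac14\nu(j)(s^2-\Delta_{j-1}^2).$$
If $s\le0$, the same bound holds with $\Delta_j$ in place of $\Delta_{j-1}$. Both $\Delta_{j-1}^2$ and $\Delta_j^2$ are at most $(\Delta_{j-1}+\Delta_j)/2$. Summing gives $D\ge\frac14\sum_j\nu(j)\psi'(j)^2-\frac14D$. ∎

**Proof of Lemma 19.** For $x\in\mathbb Z^d$, define
$$\xi_i(x)=\psi_i'(x_i)-\mathbb E[\psi_i'(X_i)\mid X_{<i}=x_{<i}],\qquad y(x)=x+2\xi(x).$$
The coordinate $y_i$ depends only on $x_{\le i}$. For fixed $x_{<i}$, increasing $x_i$ by 1 increases $y_i$ by an amount in $[1,2]$. By induction, $y_{<i}$ determines $x_{<i}$, so $y$ maps $\mathbb Z^d$ bijectively onto a triangular 2-grid. Its cell lengths are
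$$\omega_i=1+\psi_i'(x_i+1)-\psi_i'(x_i-1).$$
Since $\log(1+t)\ge t\log2$ on $[0,1]$, we have $\mathbb E\sum_i\log\omega_i\ge(2\log2)\mathcal D$.

Lemma 16 with $h=2$ gives
$$e^{8\kappa}\ge\sum_x\omega(y(x))f(y(x))=\mathbb E\Big[\frac{f(y(X))}{f(X)}\prod_iw_i\omega_i\Big].$$
By Lemma 11, $W(y(x))-W(x)\le2\max_k\langle a_k,\xi(x)\rangle$. Jensen's inequality and Lemma 18 now give
$$8\kappa\ge-2\,\mathbb E\max_k\langle a_k,\xi(X)\rangle+\big(2\log2-\tfrac12\big)\mathcal D.$$
The $\xi_i(X)$ are martingale differences bounded by $2\varepsilon$, and $\mathbb E\|\xi(X)\|_2^2\le5\mathcal D$ by Lemma 18. Lemma 12 with $\theta=1/20$ bounds the expected maximum by $20\kappa+\mathcal D/4$. Hence $(2\log2-1)\mathcal D\le48\kappa$, and $48/(2\log2-1)<125$. ∎

## 9. Proofs From Section 4

**Proof of Lemma 20.** Run the Metropolis walk with stationary law $\pi\propto\hat Z$ that proposes each neighbor with probability $1/6$ and otherwise stays put. Let $\hat Z_*=\sum_v\hat Z_v$. The edge from $v$ to its parent $v^-$ has stationary flow $Q_v\ge Z_v/(6M\hat Z_*)$. The descendants of $v$ at any one depth have total weight at most $Z_v$. The subtree $T_v$ therefore has
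$$\pi(T_v)\le(N+1)MZ_v/\hat Z_*\le6(N+1)M^2Q_v.$$
For any function $\phi$, Cauchy–Schwarz along paths to the root gives
$$\mathrm{Var}_\pi(\phi)\le N\sum_{v\ne\mathrm{root}}\pi(T_v)(\phi(v)-\phi(v^-))^2.$$
So this lazy walk has spectral gap at least $1/(6N(N+1)M^2)$.

The root has stationary mass at least $1/((N+1)M^2)$, and the leaves together have at least $1/(2(N+1)M)$. Start at the root, run until mixed, and repeat until the walk ends at a leaf. For counting, the total leaf weight is $\hat Z_{\mathrm{root}}\,\pi(\text{leaves})/\pi(\text{root})$, and both probabilities can be estimated by sampling. ∎

**Proof of Lemma 21.** Let $B$ have columns $v_i$. The Hermite normal form gives efficiently computable representatives $\theta_j$, $1\le j\le|\det B|$, for the cosets of $B\mathbb Z^d$ in $\mathbb Z^d$. Each $V_j(z)=V(\theta_j+Bz)$ satisfies the hypotheses of Theorem 2, and $\int e^{-V_j}=|\det B|^{-1}\int e^{-V}$. Summing over $j$ proves the first claim.

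By Cramer's rule, there is $s=\mathrm{poly}(\ell)$ such that $V_j(0)\le2^s$ and $V_j(z)\ge2^{-s}\|z\|_1-2^s$. We can therefore choose an integer $R$ with $\log R=\mathrm{poly}(\ell,\log(1/\delta))$ such that the points with $z\in[-R,R]^d$ carry all but a $\delta/4$ fraction of the mass.

Build a tree that repeatedly bisects the range of $j$, then the range $[-R,R]$ of $z_1$, and so on. Let $Z_v$ be the sum of $e^{-\tilde V}$ over the points consistent with $v$, where coordinates that have not yet been reached range over all of $\mathbb Z$. These weights satisfy the hypotheses of Lemma 20.

At a node that allows $t$ values of $j$ and has reached no coordinate, use the estimate $t\int e^{-V_1}$. At an internal node that fixes $j$ and $z_{<i}$ and allows the integers $z_i\in[a,b]$, use
$$\int_a^{b+1}\int_{\mathbb R^{d-i}}e^{-V_j(z)}\,dz_{>i}\,dz_i.$$
Theorem 2 applies in the variables $z_{>i}$, and $V_j$ is $\varepsilon$-Lipschitz in $z_i$. Each estimate is thus within a factor $e^{2\varepsilon}m^{65\varepsilon^2}$ of $Z_v$.

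Compute the integrals within a constant factor using Lemma 9 and (1). Each is computed when first needed and then stored, with failure probability at most $\delta/4$ divided by the number of nodes. Since $m\ge2$ and $\varepsilon\le1+\varepsilon^2$, Lemma 20 applies with $M=O(1)\cdot m^{O(\varepsilon^2)}$. We store weights as logarithms, so polynomially many bits of precision suffice. ∎

**Proof of Lemma 22.** Here "poly" means $\mathrm{poly}(\ell,\log(1/\delta))$. Let $\pi$ be the law of $\mathcal R_P$ at $\varepsilon'=\varepsilon-2\alpha$. Its total variation distance from the law at $\varepsilon$ is at most $2\alpha\,\mathbb E_\pi\lceil\|x\|_P\rceil$. This is at most $\delta/4$ for a suitable $\alpha=2^{-\mathrm{poly}}\le\min(1,\varepsilon/4)$.

Choose $\Delta\le2^{\mathrm{poly}}$ with $\|x\|_1\le\Delta$ on $P$. Let $r(x)\propto e^{-\varepsilon'\|x\|_1/(2\Delta)}$ be product geometric noise. It is $\varepsilon'$-DP and can be sampled exactly in expected polynomial time (Canonne et al., 2020). Moreover,
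$$\pi(x)\le e^{-\varepsilon'\|x\|_1/\Delta}=r(x)^2/r(0)^2.$$

Put $\gamma=\delta/4$ and $\eta=\alpha\gamma/4$. Choose an $\ell_1$ ball around 0 such that $r\le\eta r(0)^3$ outside it and $r\ge2^{-\mathrm{poly}}$ inside it. Then $\pi\le\eta r(0)r$ outside the ball. Run the approximate sampler for $\pi$ with error at most $\eta$ times the minimum of $r$ on the ball, and replace any output outside the ball by 0. The resulting law $q$ satisfies $|q-\pi|\le2\eta r$ everywhere.

Output a sample from $(1-\gamma)q+\gamma r$. This law is pointwise within a factor $e^{\pm\alpha}$ of the $\varepsilon'$-DP law $(1-\gamma)\pi+\gamma r$, so it is $\varepsilon$-DP. Its total variation distance from $\pi$ is at most $\gamma+\eta\le\delta/2$. ∎

## 10. Proofs From Section 5

**Proof of Lemma 23A.** Let $D$ be the least even integer with $2^D\ge16d$, and let $R=64D^4$. We assume $\varepsilon R\le1/2$, which determines $c$. With $B_j$ the Bernoulli numbers, define
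$$L(g)=-\sum_{j=1}^{D/2}\frac{B_{2j}}{(2j)!}\,g^{(2j-1)}(0).$$
There is a unique polynomial $p$ of degree less than $D$ such that $\int_0^R(1-t/R)pq=L(q)$ for every polynomial $q$ of degree less than $D$. It is found by solving a rational linear system. Set $\rho(t)=1+(1-t/R)_+\,p(t)$.

Let $\|p\|$ be the maximum of $|p|$ on $[0,R]$. Markov's inequality for polynomials gives $\|p^{(j)}\|\le(2D^2/R)^j\|p\|$. Since $\sum_{j\ge1}|B_{2j}|/(2j)!<1/10$, we have $|L(p)|\le D^2\|p\|/R$. Markov's inequality also shows that $|p|\ge\|p\|/2$ on a subinterval of length $R/(4D^2)$. Hence
$$\frac{D^2\|p\|}R\ge L(p)=\int_0^R\Big(1-\frac tR\Big)p^2\ge\frac{R\|p\|^2}{128D^4},$$
so $\|p\|\le1/(32D^2)$. It follows that $|\rho-1|\le1/32$ and $|\rho'|\le3/(32R)$, with $\rho'=0$ beyond $R$. The function $M(t)=\int_0^t\rho$ therefore satisfies $MM''<1/10<(M')^2/2$ for $t\ne R$. Since $M$ is $C^1$, $\sqrt M$ is concave.

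For the second property, let $t\ge0$ and let $z$ be complex with $|z|\le1/\varepsilon$. The real part of $1/g(t+z)$ is at least $e^{-1}\cos(1)/g(t)$. Thus $|g(t+z)|\le6g(t)$, and Cauchy's estimate gives $|g^{(j)}(t)|\le6\,j!\,\varepsilon^jg(t)$. The Euler–Maclaurin formula gives
$$\Big|\tfrac12g(0)+\sum_{j\ge1}g(j)-\int_0^\infty g-L(g)\Big|\le\frac{|B_D|}{D!}\int_0^\infty|g^{(D)}|\le6\cdot2^{-D}\int_0^\infty g.$$

Let $q$ be the Taylor polynomial of $g$ at 0 of degree $D-1$. Then $L(g)=L(q)=\int(\rho-1)q$. Since $g$ is decreasing, $|g-q|\le6\cdot2^{-D}g(0)$ on $[0,R]$. Also $g(t)\ge g(0)e^{-\varepsilon t}$, so $g(0)\le\varepsilon\int_0^\infty g$. Together these give $|L(g)-\int(\rho-1)g|\le2^{-D}\int_0^\infty g$. The total error is at most $8\cdot2^{-D}\int_0^\infty g\rho$, as required. ∎

**Proof of Theorem 3.** It suffices to sample $t=|x|$ with weight $2^{\|t\|_0}e^{-\varepsilon\lceil\|t\|_P\rceil}$ and then choose uniform signs. The exponential factor is within $me^\varepsilon$ of $G(t)=1/\sum_ke^{\varepsilon(At)_k}$.

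Use the tree from the proof of Lemma 21, now on the nonnegative integers and without cosets. At a node that fixes $t_{<i}$ and allows $t_i\in[a,b]$, use the estimate
$$2^{d-i}\int_a^{b+1}\int_{[0,\infty)^{d-i}}G(t)\prod_{j>i}\rho(t_j)\,dt_{>i}\,dt_i.$$
Lemma 23A applies in each variable $t_j$, for all values of the others. Applying it for $j=i+1,\dots,d$ in turn loses a factor of at most 2 in total. The estimate is therefore within a factor $O(m)$ of the node's weight.

To compute it, substitute $t_j=\phi(u_j)$ for $j>i$, where $\phi$ is the inverse of $\sqrt M$. Then $\phi$ is convex and $\rho(t_j)\,dt_j=2u_j\,du_j$. Since $-\log G$ is convex and nondecreasing in each coordinate, the new integrand is log-concave.

We have $\phi(u)=\Theta(u^2)$. On the sublevel sets used in (1), every $u_j$ therefore lies in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, and the logarithm of the integrand has gradient at most $2^{\mathrm{poly}}$. Convex optimization then supplies the minimum and the balls required by Lemma 9. Lemmas 20 and 22 complete the proof. ∎

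## 11. Proofs From Section 6

**Proof of Theorem 4.** Write $K=\{x:N(x)\le1\}$ with $N(x)=\max_k\langle\alpha_k,x-x_0\rangle$. Then $|\langle\alpha_k,v_i\rangle|\le1/r$. Put $\varepsilon=16d/r$ and $\kappa=\varepsilon^2\log(m+1)$. For a large enough $C$, the hypothesis on $r$ gives $33\kappa\le d$. We can therefore choose a rational $s\le1/2$ with $66\kappa+1\le8ds\le66\kappa+2$. Define
$$V=16d\,(N-1+s)_+,\qquad v=(1-s)^d\,\mathrm{vol}(K).$$

Clearly $\int e^{-V}\ge v$. Since $\mathrm{vol}\{V/2\le t\}\le e^{t/4}v$, we also have $\int e^{-V/2}\le\frac43v$. Lemma 21, applied to $V$ and to $V/2$, gives
$$\sum_xe^{-V(x)}\ge e^{-65\kappa}v,\qquad\sum_xe^{-V(x)/2}\le\tfrac43e^\kappa v.$$
Outside $K$ we have $e^{-V}\le e^{-8ds}e^{-V/2}$. The lattice mass outside $K$ is thus at most $\frac4{3e}e^{-65\kappa}v$, which is less than half the total. Inside $K$ we have $e^{-16ds}\le e^{-V}\le1$. Hence
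$$\tfrac12e^{-65\kappa}v\le|K\cap\mathbb Z^d|\le\tfrac43e^{16ds+\kappa}v.$$
Since $e^{-2ds}\le(1-s)^d\le1$, this proves the comparison with volume.

To sample, draw $x$ in proportion to $e^{-V}$ using Lemma 21. Reject it if $x\notin K$, and otherwise accept it with probability $e^{V(x)-16ds}$. With exact draws, accepted points are uniform and the acceptance probability is at least $\frac12e^{-16ds}=e^{-O(1+\kappa)}$. Draws with error $\delta e^{-O(1+\kappa)}$ therefore suffice. Finally, $|K\cap\mathbb Z^d|$ is the acceptance probability times $e^{16ds}\sum_xe^{-V(x)}$, and we can estimate both factors. ∎

**Proof of Lemma 23.** Write a 3-SAT instance on $k$ variables as an integer system $By\le b$ with entries of $B$ in $\{0,\pm1\}$, including the constraints $0\le y\le\mathbf 1$. Let $\phi(y)=\max(0,\max_j(By-b)_j)$. Then $\phi$ is integer-valued on $\mathbb Z^k$, and its zeros there are the satisfying assignments. Also $\phi(0)\le1$, and $\phi$ is 1-Lipschitz in each coordinate.

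Take $d=\lceil k^{2/\beta}\rceil$, $r=\lceil d^{1-\beta}\rceil$, and
$$K=\{(y,t)\in\mathbb R^k\times\mathbb R^{d-k}:\|t\|_\infty\le2r-\phi(y)\}.$$
This polytope has polynomially many inequalities and contains every $\pm re_i$. At most $(2j+2)^k$ integer points $y$ have $\phi(y)=j$. Therefore $|K\cap\mathbb Z^d|/(4r+1)^{d-k}$ equals the number of satisfying assignments plus a nonnegative term of at most
$$\sum_{j\ge1}(2j+2)^k\exp\Big(-\frac{2j(d-k)}{4r+1}\Big).$$
This term is $o(1)$, since $(d-k)/(4r+1)=\Omega(k^2)$. A factor-2 approximation therefore decides satisfiability. ∎

## 12. Proofs From Section 7

**Proof of Theorem 5.** Let $v_1,\dots,v_d$ be linearly independent vertices of $P$. Write any $u\in\mathbb R^d$ in this basis, and round its coefficients to adjacent integers independently and without bias. By Hoeffding's lemma, the expected $\|\cdot\|_P$ rounding error is at most $\mu=\sqrt{d\log(m)/2}$. So $\mathbb Z^d$ has a measurable fundamental domain $Q\subset\mu P$.

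For lattice noise $Z$, let $\bar Z$ be $Z$ plus an independent uniform point of $Q$, and let $\bar p$ be its density. Put $\sigma=\varepsilon(2\mu+1)=O(\tau^2d)$. Since $\|\bar Z-Z\|_P\le\mu=O(\tau^2d/\varepsilon)$, it suffices to bound the mean of $T=\varepsilon\|\bar Z\|_P$.

Suppose $Z$ is $\varepsilon$-DP. By the IDP, any $x\in\mathbb Z^d$ is a sum of $\lceil\|x\|_P\rceil$ elements of the sensitivity set. Hence $\bar p(u')\le e^{\varepsilon\|u-u'\|_P+\sigma}\bar p(u)$ for all $u,u'$. The function
$$q(u)=\sup_{u'}\bar p(u')e^{-\varepsilon\|u-u'\|_P}$$
thus satisfies $\bar p\le q\le e^\sigma\bar p$, and $q(u)e^{\varepsilon\|u\|_P}$ is nondecreasing along rays from 0. In polar coordinates, this shows that $\varepsilon\|u\|_P$ stochastically dominates a $\mathrm{Gamma}(d,1)$ variable under the density $q/\int q$. So $\mathbb Ee^{-sT}\le e^\sigma(1+s)^{-d}$ for $s>0$. Jensen's inequality with $s=\sqrt{2\sigma/d}$ gives
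$$\mathbb ET\ge d-ds/2-\sigma/s=d-\sqrt{2d\sigma}.$$

Now let $Z$ be ripple noise. We have $\lceil\|x\|_P\rceil-\|u\|_P\in[-\mu,\mu+1]$ for $u\in x+Q$. So $\bar p$ is at most $e^\sigma$ times the $K$-norm density, under which $T$ is $\mathrm{Gamma}(d,1)$. Hence $\mathbb Ee^{sT}\le e^\sigma(1-s)^{-d}$ for $0<s<1$. For a small enough $c$, we may take $s=\sqrt{\sigma/d}\le1/2$, and Jensen's inequality gives
$$\mathbb ET\le d+ds+\sigma/s=d+2\sqrt{d\sigma}.$$
Both deviations from $d$ are $O(\tau d)$. ∎
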